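\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Recovering Treatment Effects from Contaminated Event-Study Plots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With staggered adoption and heterogeneous effects, each coefficient of a two-way fixed effects event study mixes effects from different relative periods. We show that the coefficients remain causal when read together. In every balanced design without always-treated units, a known non-negative combination of the leads and lags equals a convex average of cohort effects. With never-treated units, the plot identifies the average effect on the treated when the pre-period is longer than the rollout. If the sample also ends within one period of the last adoption, the plot identifies the whole dynamic path, and zero leads imply that no lag is contaminated. We derive the sharp identified set and matching impossibility results. The formulas require only the coefficients and the cohort sizes.
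\end{abstract}

\section{Introduction}

Evidence on policies that are adopted at different dates is usually presented as a plot of the coefficients $\mu_\ell$ from
\begin{equation}
Y_{i,t}=\alpha_i+\lambda_t+\sum_\ell\mu_\ell\mathbf 1\{t-E_i=\ell\}+\upsilon_{i,t},\label{eq:intro}
\end{equation}
where $E_i$ is the adoption date of unit $i$. Sun and Abraham (2021) showed that when effects differ across adoption cohorts, each $\mu_\ell$ is contaminated by effects from other relative periods. The lags need not be averages of treatment effects, and the leads need not vanish under parallel trends. The accepted remedy is to return to the microdata and use another estimator. Often a reader cannot do so: the survey in their paper starts from 70 published event studies and retains twelve with public data and code. That reader faces two questions. What does the plot reveal about the treatment? And do flat leads make it more credible?

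Our first goal is to show that the plot always contains a heterogeneity-robust estimate (Proposition \ref{prop:fold}). Suppose for simplicity that every unit is eventually treated and that $\mu_{-1}=0$. Let $\pi_j$ be the probability that one randomly drawn unit adopts $j$ periods after another. Then
\begin{equation}
\theta=\frac{\sum_{j\ge1}\pi_j\,(\mu_{j-1}+\mu_{-j-1})}{\sum_{j\ge1}\pi_j}\label{eq:fold0}
\end{equation}
is a convex average of cohort effects, however heterogeneous they are. One folds the plot at the omitted period and \emph{adds} each lead to the lag opposite it. In every sample, the result equals an average of differences-in-differences that use only untreated controls. A similar formula covers never-treated units and binned endpoints.

Our second goal is to determine what else the plot identifies (Propositions \ref{prop:set}--\ref{prop:nonever}). Let the panel run from period $0$ to period $T$, with first adoption at $m$ and last adoption at $M$. We reduce the sharp identified set for the usual aggregate effects to $m+1$ explicit linear equations. With never-treated units, the plot identifies the average effect on the treated when $2m>M$. It identifies the entire path targeted by the interaction-weighted estimator of Sun and Abraham when $T\le\min\{2m,M+1\}$, apart from a knife-edge case. The first condition is necessary when $T>M$, and the second is always necessary, provided some unit adopts at every date from $m$ to $M$. In such a rollout with $T>M$ and no never-treated units, the plot identifies no comparison between horizons.

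Our third goal is to reinterpret the leads (Section \ref{sec:leads}). For every identified average, the bias that contamination causes in the lags is a known linear function of the leads. Flat leads therefore certify that average. In the designs where the path is identified, they certify every lag. We also find all the restrictions that parallel trends places on the plot. If the rollout is at least as long as the pre-period, there are typically none, so that no function of the coefficients yields a valid pretrend test.

Section \ref{sec:design} sets up the design. Section \ref{sec:id} gives the identification results and Section \ref{sec:leads} studies the leads. Section \ref{sec:est} turns to estimation, Section \ref{sec:emp} applies the method to published coefficients, and Section \ref{sec:conc} concludes. Proofs are in the Appendix.

\subsection{Related Literature}

The literature interprets regression coefficients one at a time. De Chaisemartin and D'Haultf\oe uille (2020) and Goodman-Bacon (2021) decompose the static coefficient. Sun and Abraham (2021) decompose each dynamic coefficient, and Goldsmith-Pinkham, Hull and Koles\'ar (2024) extend the analysis of contamination to general regressions with several treatments. Li and Strezhnev (2024) and Shen et al.\ (2024) give finer decompositions of a dynamic coefficient. Bhowal (2026) shows that its contamination survives an arbitrarily large never-treated group. The survey of Roth et al.\ (2023) accordingly advises against these regressions under staggered adoption. We treat the vector of coefficients as the data and ask what it identifies. We know of no earlier answer to this question. Our double-demeaning calculations follow Sun and Abraham, and the idea of an exact decomposition into two-by-two comparisons is Goodman-Bacon's.

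Our targets are the aggregates of Callaway and Sant'Anna (2021) and Sun and Abraham (2021). Their estimators, and that of Borusyak, Jaravel and Spiess (2024), require cohort-by-period data. The last paper also identified the linear collinearity in \eqref{eq:intro}. Kwon and Sun (2025) and Halkiewicz (2026) assess constant-effects regressions under bounds on heterogeneity. Our identification results use no such bound.

\section{Event studies design}\label{sec:design}

We observe i.i.d.\ units in each of the periods $t=0,\dots,T$, and write $n=T+1$. Treatment is absorbing and begins at $E_i\in\{1,\dots,T,\infty\}$, so no unit is treated in period $0$. Let $p_e=\Pr\{E_i=e\}$, with $p_j=0$ for all other integers $j$, and let $q=1-p_\infty$. Sums over $e$ exclude $\infty$ unless we say otherwise.

Let $m$ and $M$ be the first and last finite dates with $p_e>0$. We assume that $W=M-m\ge1$. The \emph{pre-period} has length $m$ and the \emph{rollout} has length $W$. The rollout has \emph{no gaps} if $p_e>0$ for all $m\le e\le M$. The share of units observed at relative period $\ell$ is
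\[
P_\ell=\sum_{e:\,0\le e+\ell\le T}p_e ,
\]
which is positive exactly when $-M\le\ell\le T-m$.

\subsection{Identifying assumptions}

Let $Y^\infty_{i,t}$ be the outcome that unit $i$ would have if never treated, and let
$CATT_{e,\ell}=E[Y_{i,e+\ell}-Y^\infty_{i,e+\ell}\mid E_i=e]$.

\begin{assumption}[Parallel trends]\label{a:pt}
For each $t$, $E[Y^\infty_{i,t}-Y^\infty_{i,0}\mid E_i]$ does not depend on $E_i$.
\end{assumption}
\begin{assumption}[No anticipation]\label{a:na}
$CATT_{e,\ell}=0$ for $\ell<0$.
\end{assumption}

Under these assumptions the array of means $y_{e,t}=E[Y_{i,t}\mid E_i=e]$ has the form
\[
y_{e,t}=\alpha_e+\lambda_t+\tau_{e,t},
\]
where $\tau_{e,t}=CATT_{e,t-e}$ on the \emph{treated cells} $e\le t$ and $\tau_{e,t}=0$ elsewhere. We call such a $\tau$ an \emph{effect array}. Its entries on the treated cells are unrestricted.

\subsection{Averages of treatment effects}

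The usual targets are multiples of the totals by calendar period, by cohort and by relative period:
\[
c_t=\sum_ep_e\tau_{e,t},\qquad \rho_e=p_e\sum_t\tau_{e,t},\qquad x_\ell=\sum_{e:\,0\le e+\ell\le T}p_e\tau_{e,e+\ell},\qquad C=\sum_tc_t .
\]
Note that $c_t=0$ for $t<m$, and that $x_\ell=0$ unless $0\le\ell\le T-m$. The \emph{dynamic path} is $\nu_\ell=x_\ell/P_\ell$. The \emph{cohort averages} are $\rho_e/(p_e(n-e))$, and the \emph{calendar averages} are $c_t/\sum_{e\le t}p_e$. The average effect on the treated is $ATT=C/\sum_{\ell\ge0}P_\ell$.

\section{Identification from two-way fixed effects coefficients}\label{sec:id}

As in Sun and Abraham (2021), a specification is a collection $\mathcal G$ of disjoint sets of relative periods:
\begin{equation}
Y_{i,t}=\alpha_i+\lambda_t+\sum_{g\in\mathcal G}\mu_g\mathbf 1\{t-E_i\in g\}+\upsilon_{i,t}.\label{eq:reg}
\end{equation}
We set $\mu_\ell=\mu_g$ for $\ell\in g$, and $\mu_\ell=0$ for excluded $\ell$. The \emph{full plot} is the vector $\mu$ obtained when each relative period has its own coefficient. It is normalized by $\mu_{-1}=0$ and, if collinearity remains, by dropping further redundant indicators.

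\subsection{The information in the plot}

For any array $y$, let $\ddot y_{e,t}=y_{e,t}-\bar y_{e\cdot}-\bar y_{\cdot t}+\bar y$. Here means over periods are unweighted, and means over cohorts, including $\infty$, use the shares $p_e$. Define the \emph{scores}
\[
s_\ell(y)=\sum_{e:\,0\le e+\ell\le T}p_e\,\ddot y_{e,e+\ell}.
\]
For a vector $v=(v_\ell)$, let $[v]$ be the array with entries $v_{t-e}$ for finite $e$ and zeros for $e=\infty$. The normal equations of \eqref{eq:reg} are
\begin{equation}
\sum_{\ell\in g}s_\ell(y)=\sum_{\ell\in g}s_\ell([\mu]),\qquad g\in\mathcal G.\label{eq:normal}
\end{equation}
For the full plot they say that $s(y)=s([\mu])$. Thus, given the cohort shares, the full plot and the scores determine each other, and the coefficients of every other specification are functions of them. Under Assumptions \ref{a:pt} and \ref{a:na}, $s(y)=s(\tau)$.

\begin{defn}
A function of $\tau$ is \emph{identified from the plot} if, given the cohort shares, it takes the same value at any two effect arrays with the same full plot.
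\end{defn}

A quantity that is not identified from the plot cannot be recovered even by running all the regressions \eqref{eq:reg}.

\subsection{Interpreting the plot in every design}

Fix $k\in\{1,\dots,m\}$, so that every treated cohort is observed at relative period $-k$. Say that the specification \emph{spans} lead $k$ if $\mathbf 1\{t-E_i=-k\}$ is a linear combination of its regressors and fixed effects. This holds if $-k$ has its own coefficient. It also holds if $-k$ is the only excluded period, however the other periods are binned. The full plot spans every lead. Define
\[
\pi_j=\sum_ep_ep_{e+j},\qquad a^k_\ell=\pi_{\ell+k}+\frac{p_\infty P_\ell}{n}\ \ge0,\qquad A_k=\sum_{\ell\ge0}a^k_\ell .
\]
We have $A_k>0$ if $k\le W$ or $p_\infty>0$, so $A_1>0$ always. Let
\[
\Delta_{e,e'}(r,t)=(y_{e,t}-y_{e,r})-(y_{e',t}-y_{e',r}).
\]

\begin{prop}\label{prop:fold}
Let $1\le k\le m$, and let the specification span lead $k$.
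\begin{enumerate}
\item[(a)] With no assumptions on outcomes, in the population and in every sample,
\begin{equation}
\sum_\ell a^k_\ell(\mu_\ell-\mu_{-k})
=\sum_{e<e'<\infty}p_ep_{e'}\,\Delta_{e,e'}(e-k,e'-k)
+\frac{p_\infty}{n}\sum_ep_e\sum_{t=0}^T\Delta_{e,\infty}(e-k,t).\label{eq:pairs}
\end{equation}
\item[(b)] If Assumptions \ref{a:pt} and \ref{a:na} hold and $A_k>0$, then
\begin{equation}
\theta_k:=\frac1{A_k}\sum_\ell a^k_\ell(\mu_\ell-\mu_{-k})
=\sum_e\sum_{t=e}^T\frac{p_e\,(p_{t+k}+p_\infty/n)}{A_k}\,CATT_{e,t-e}.\label{eq:theta}
\end{equation}
The weights on the right are non-negative and sum to one.
\end{enumerate}
\end{prop}

In every comparison in \eqref{eq:pairs}, the control cohort is untreated at both dates and the other cohort is untreated at the base date. With $k=1$ and $p_\infty=0$, \eqref{eq:theta} reduces to \eqref{eq:fold0}. With $p_\infty>0$, every cohort effect has strictly positive weight. In that case, if all effects are positive and no lead is, some lag must be positive.

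The intuition is that $\theta_k$ uses the lead indicator as an instrument for treatment. The indicator is zero on treated cells, so the weight on such a cell is proportional to its fitted value from the fixed effects. Every treated unit passes through relative period $-k$ exactly once. The unit effects therefore agree across treated cohorts, and the fitted value is $1/n+p_{t+k}-q/n\ge0$.

\begin{rem}
Time-invariant regression weights only change the shares $p_e$. With covariates $X_{i,t}$, identity \eqref{eq:pairs} holds for $Y_{i,t}-X_{i,t}'\gamma$, where $\gamma$ is their fitted coefficient. Balance in calendar time cannot be dropped. If the only cohorts are $e$ and $e+1$, each trimmed to $\ell\in\{-1,0,1\}$, then the one estimable coefficient is proportional to $CATT_{e,1}-CATT_{e,0}-CATT_{e+1,0}$.
\end{rem}

\subsection{The identified set}

For an integer $j$, put $\kappa_j=p_\infty/n+p_{(j\bmod n)}$. This is the distribution of adoption dates when never-treated units are assigned a uniformly random date.

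\begin{lem}\label{lem:id}
The scores and totals of any effect array satisfy
\begin{align}
x_\ell&=s_\ell+s_{\ell-n}+\sum_t\kappa_{t-\ell}\,c_t, &&0\le\ell\le T,\label{eq:x}\\
\rho_e&=n(s_{-e-1}-s_{-e})+p_eC-n\sum_t(p_{t+e}-p_{t+e+1})c_t,&&m\le e\le M,\label{eq:rho}
\end{align}
and the $m+1$ equations
\begin{equation}
\sum_{t=m}^T\Big(p_{t+k}+\frac{p_\infty}n\Big)c_t=-s_{-k}\quad(k=1,\dots,m),\qquad
p_\infty\sum_{t=m}^T\Big(t-\frac T2\Big)c_t=\sum_\ell\ell\,s_\ell .\label{eq:system}
\end{equation}
\end{lem}

Equation \eqref{eq:x} wraps the plot around a circle, pairing lag $\ell$ with relative period $\ell-n$. Each cohort is observed at exactly one of the two, so the unit effects drop out. All that remains unknown is the vector $c=(c_m,\dots,c_T)$. The next result says that the plot contains no information on $c$ beyond \eqref{eq:system}.

\begin{prop}\label{prop:set}
Let the rollout have no gaps, and let $s$ be the scores of any array. An effect array with scores $s$ and calendar totals $c$ exists if and only if $c$ solves \eqref{eq:system}. Hence the sharp identified set for $(c,\rho,x)$ consists of the solutions $c$ of \eqref{eq:system}, with $x$ and $\rho$ given by \eqref{eq:x} and \eqref{eq:rho}.
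\end{prop}

Gaps can only add restrictions, since Lemma \ref{lem:id} holds in every design. If $p_\infty>0$, then $c_t/q$ is the change since period $0$ in the difference between ever-treated and never-treated mean outcomes. So the full plot and a graph of these two means identify the whole dynamic path in every such design. We now ask when the plot alone suffices.

\subsection{Interpreting the plot with never-treated units}

\begin{prop}\label{prop:never}
Let Assumptions \ref{a:pt} and \ref{a:na} hold, with $p_\infty>0$.
\begin{enumerate}
\item[(a)] If $2m>M$, then $ATT=\theta_k$ for each $k$ with $W<k\le m$. The plot also identifies every cohort average, and the calendar averages for $t<M$. If $2m\le M<T$ and the rollout has no gaps, the plot does not identify $ATT$.
\item[(b)] The solution set of \eqref{eq:system} has dimension
\[
\max\{0,\ T-2m,\ T-M-1\}.
\]
The only exception arises when $T=M\ge2m$. Then, for given relative sizes of the treated cohorts, the dimension is larger for at most one value of $p_\infty$.
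\item[(c)] If \eqref{eq:system} has a unique solution, the plot identifies the dynamic path and all cohort and calendar averages. If the solution is not unique and the rollout has no gaps, the plot does not identify the dynamic path.
\end{enumerate}
\end{prop}

The threshold for the path is thus $T\le\min\{2m,M+1\}$. The exception in (b) affects this conclusion only if $T=M=2m$. The threshold is met when the first adoption falls in the second half of the panel and adoption continues to its last or next-to-last period. Two standard examples qualify. The castle-doctrine panel of Cheng and Hoekstra (2013) covers 2000--2010, with adoption in 2005--2009. The minimum-wage panel of Callaway and Sant'Anna (2021) covers 2001--2007, with adoption in 2004, 2006 and 2007.\footnote{Here $T=M=2m$. With the cohort sizes 100, 223 and 584 reported by Halkiewicz (2026), the vector $f$ in the proof of part (b) is proportional to $(1,1.62,2.38)$. Its sum is positive, so the exception does not occur.}

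Recovering the path uses the full plot. Recovering $ATT$ does not: by Proposition \ref{prop:fold}, any specification that spans one lead $k$ with $W<k\le m$ is enough.

\subsection{Interpreting the plot without never-treated units}

\begin{prop}\label{prop:nonever}
Let Assumptions \ref{a:pt} and \ref{a:na} hold, with $p_\infty=0$, $T>M$ and no gaps.
\begin{enumerate}
\item[(a)] Suppose that $\sum_{e\le t}w_{e,t}\tau_{e,t}$ is identified from the plot, and that either $w\ge0$ or $w_{e,t}=0$ for all $t\ge M$. Then there are numbers $f_1,\dots,f_m$ such that
\[
w_{e,t}=p_e\sum_{k=1}^mf_k\,p_{t+k}.
\]
\item[(b)] Suppose that $W\ge2$ and that the specification excludes all leads. Then every vector of lag coefficients arises from an array in which all effects are strictly positive, and also from one in which all effects are strictly negative.
\end{enumerate}
\end{prop}

Part (a) shows that Proposition \ref{prop:fold} exhausts the causal content of the plot in these designs. When $m=1$, $\theta_1$ is the only convex average that the plot identifies. For any $m$, the ratio $w_{e,t}/p_e$ depends on calendar time alone. A linear combination of interaction-weighted estimands has $w_{e,t}/p_e=\phi_{t-e}$ on the cells with $t<M$. Comparing cohorts $m$ and $m+1$ shows that the two forms agree only if $\phi$ is constant. So no contrast between horizons is identified. Part (b) shows that the leads are indispensable.

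\section{Interpreting the leads}\label{sec:leads}

\subsection{Flat leads and contamination}

Write the full plot as $\mu=\mu^++\mu^-$, where $\mu^+$ keeps the lags $\ell\ge0$ and $\mu^-$ keeps the leads. A reader who ignores contamination takes $[\mu^+]$ to be the effect array.

\begin{cor}\label{cor:flat}
Let Assumptions \ref{a:pt} and \ref{a:na} hold, and let $L$ be a linear function of $\tau$. If $L$ is identified from the plot, then $L(\tau)-L([\mu^+])$ is a known linear function of the leads. If it is not, then $L(\tau)$ can take any value while the entire plot is zero.
\end{cor}

Combining the corollary with the previous section, zero leads have the following consequences under unrestricted heterogeneity.
\begin{itemize}
\item In every design, the weighted mean $\sum_{\ell\ge0}a^1_\ell\mu_\ell/A_1$ of the lags is a convex average of cohort effects.
\item If $p_\infty>0$ and $2m>M$, then $ATT=\sum_{\ell\ge0}P_\ell\mu_\ell/\sum_{\ell\ge0}P_\ell$. The average effect for cohort $e$ is the mean of $\mu_0,\dots,\mu_{T-e}$.
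\item If in addition $T\le M+1$, then $\mu_\ell=\nu_\ell$ for every $\ell\ge0$.
\end{itemize}

\subsection{Leads as a measure of heterogeneity}

When the panel continues long after the rollout, Proposition \ref{prop:never} shows that some heterogeneity leaves no trace in the plot. A leading concern is selection on gains, under which earlier adopters have larger effects. The next result shows that this kind cannot hide. We call the shares \emph{log-concave} if there are no gaps and $p_e^2\ge p_{e-1}p_{e+1}$ for $m<e<M$. Uniform, constant-hazard and logistic rollouts have this property.

\begin{prop}\label{prop:order}
Let Assumptions \ref{a:pt} and \ref{a:na} hold, with $p_\infty>0$, $2m>M$ and log-concave shares. For every $T\ge M$ there are coefficients $b_\ell$ and strictly positive weights $\omega_{e,\ell}$ summing to one, all determined by the design, such that the full plot satisfies
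\[
\sum_{\ell<0}b_\ell\,\mu_\ell=\sum_{e=m}^{M-1}\sum_{\ell=0}^{T-e-1}\omega_{e,\ell}\,\big(CATT_{e,\ell}-CATT_{e+1,\ell}\big).
\]
Suppose that $CATT_{e,\ell}$ is non-increasing in $e$ for every $\ell$, or non-decreasing in $e$ for every $\ell$. Then the leads are all zero if and only if effects are homogeneous across cohorts, and in that case $\mu_\ell=\nu_\ell$ for all $\ell\ge0$.
\end{prop}

\subsection{Testing parallel trends}

Sun and Abraham show that testing whether the leads are zero is not a valid test of the identifying assumptions. We can say exactly when some other function of the plot is.

\begin{prop}\label{prop:test}
Let the rollout have no gaps, and suppose that $T>M$ or $p_\infty=0$. A full plot is compatible with Assumptions \ref{a:pt} and \ref{a:na} if and only if
\[
R_k=q\,\mu_{-k}-\sum_{j=-W}^W\pi_j\,\mu_{j-k}
\]
takes the same value for all $k$ with $W<k\le m$, and this value is zero when $p_\infty=0$. In particular, if $2m\le M$, every plot is compatible with the assumptions.
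\end{prop}

When $p_\infty=0$, the restriction says that each such lead equals a weighted mean of the leads around it. The leads need not be flat, but they must have this mean-value property.

\section{Estimation from published coefficients}\label{sec:est}

\subsection{Inference}

Let $\hat\theta_k$ be \eqref{eq:theta} evaluated at the estimated coefficients and the sample shares, and write it as $\sum_g\hat\beta_g\hat\mu_g$. Let $\theta_{k,N}$ be the convex average in \eqref{eq:theta} with the sample shares of the $N$ units. Published work seldom reports covariances, so we use the worst-case bound on a standard error, as in Cocci and Plagborg-M\o ller (2025).

\begin{prop}\label{prop:ci}
Under the conditions of Proposition \ref{prop:fold}(b), $\hat\theta_k$ is unbiased for $\theta_{k,N}$ conditional on the adoption dates, provided every cohort is sampled. Suppose also that outcomes have finite fourth moments and that $\hat\mu$ has a non-singular asymptotic variance. Let $se_g$ be the unit-clustered standard errors. Then, as $N\to\infty$, the interval
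\[
\hat\theta_k\pm z_{1-\alpha/2}\sum_g|\hat\beta_g|\,se_g
\]
covers $\theta_{k,N}$ with limiting probability at least $1-\alpha$.
\end{prop}

When $k=1$ and period $-1$ is omitted, all $\hat\beta_g$ are non-negative. The interval is then obtained by applying \eqref{eq:theta} to the endpoints of the published pointwise intervals.

\subsection{Approximate recovery of the path}

Failure of exact identification need not be large. Consider an even rollout, which has the shortest possible pre-period: $p_1=\dots=p_T=p$. Define $\nu^*_{T-1},\dots,\nu^*_0$ from the full plot by backward recursion:
\begin{equation}
(T-\ell)\,\nu^*_\ell=\frac{s_\ell+s_{\ell-n}-s_{-1}}p+p\sum_{j=\ell}^{T-1}\nu^*_j .\label{eq:rec}
\end{equation}

\begin{prop}\label{prop:even}
Let Assumptions \ref{a:pt} and \ref{a:na} hold in an even rollout, with any $p_\infty\ge0$. Let $H=\max_{e,\,\ell\ge0}|CATT_{e,\ell}-\nu_\ell|$. Then
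\[
|\nu^*_\ell-\nu_\ell|\le\frac{8H}{T-\ell},\qquad 0\le\ell\le T-1 .
\]
If the leads are zero, then $\nu^*_\ell=\mu_\ell$, so the same bound applies to the uncorrected lags.
\end{prop}

The remaining contamination is inversely proportional to the number of cohorts observed at horizon $\ell$.

\section{Empirical Illustration}\label{sec:emp}

We use only numbers printed in Tables 2 and 3 of the September 2020 version of Sun and Abraham (2021), who revisit the hospitalization study of Dobkin et al.\ (2018). The design has $T=4$, no never-treated units, and cohorts $1,\dots,4$ of sizes 252, 176, 163 and 65. Relative periods $-1$ and $-4$ are omitted. Formula \eqref{eq:fold0} becomes
\[
\hat\theta=0.5483\,(\hat\mu_0+\hat\mu_{-2})+0.3443\,(\hat\mu_1+\hat\mu_{-3})+0.1074\,(\hat\mu_2+\hat\mu_{-4}).
\]
Their coefficients $(\hat\mu_{-3},\hat\mu_{-2},\hat\mu_0,\hat\mu_1,\hat\mu_2)$ are $(149,\,203,\,3013,\,888,\,1172)$ for out-of-pocket spending. For earnings they are $(-2642,\,-5089,\,-1225,\,-7508,\,-11102)$. These give $\hat\theta=2{,}246$ and $\hat\theta=-8{,}149$.

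The same paper reports cohort-specific estimates $\hat\delta_{e,\ell}$ with cohort 4 as the control. This permits an independent check of \eqref{eq:pairs}, because $\Delta_{e,e'}(e-1,e'-1)=\hat\delta_{e,e'-e-1}+\hat\delta_{e',e-e'-1}$, with $\hat\delta_{4,\ell}=0$.

\begin{center}
\begin{tabular}{lrrr}
\hline
Cohorts $(e,e')$ & Product of sizes & Spending & Earnings\\
\hline
$(1,2)$ & 44,352 & 3,125 & $-7{,}236$\\
$(2,3)$ & 28,688 & 3,442 & $-4{,}932$\\
$(3,4)$ & 10,595 & 3,092 & $-7{,}107$\\
$(1,3)$ & 41,076 & 1,416 & $-9{,}898$\\
$(2,4)$ & 11,440 & 107 & $-10{,}826$\\
$(1,4)$ & 16,380 & 800 & $-10{,}670$\\
\hline
Weighted mean of the six comparisons & & 2,246 & $-8{,}149$\\
Folded regression coefficients & & 2,246 & $-8{,}149$\\
\hline
\end{tabular}
\end{center}

The two calculations agree to the dollar. These numbers need not match averages of the interaction-weighted estimates, which use a different control group. The standard error bounds of Proposition \ref{prop:ci} are 1,150 and 6,484, so the intervals are wide without the covariances. Finally, $2m\le M$ in this design. By Proposition \ref{prop:test}, no values of the regression coefficients could have contradicted parallel trends.

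\section{Conclusions}\label{sec:conc}

Contamination does not remove the causal content of an event-study plot. In a balanced staggered panel, the leads and lags together always yield a convex average of cohort effects. Three dates, $m$, $M$ and $T$, and the presence of never-treated units determine whether they also yield the average effect on the treated, the dynamic path, or a test of parallel trends. In the designs where the path is identified, flat leads rule out contamination.

Our results concern identification. Inverting the plot can amplify sampling noise, and direct estimators remain preferable when the microdata are available. The results also do not cover unbalanced panels, always-treated units or unit-specific trends. Within these limits, they allow published event studies to be reassessed from their coefficients. Authors can make this easier by reporting cohort sizes and every coefficient, including distant leads.

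\appendix

\section{Properties of double-demeaning and of the totals}

Give arrays the inner product $\langle y,y'\rangle=\sum_{e,t}p_ey_{e,t}y'_{e,t}$, where the sum includes $e=\infty$. Double-demeaning is the orthogonal projection that removes additive arrays $\alpha_e+\lambda_t$. Hence, for any vector $v$ and with $V=[v]$,
\begin{equation}
\sum_\ell v_\ell\,s_\ell(y)=\langle V,\ddot y\rangle=\langle\ddot V,y\rangle.\label{eq:dual}
\end{equation}
A constant $v$ gives an additive array, so $\sum_\ell s_\ell=0$. If $p_\infty=0$, any affine $v$ gives an additive array, so also $\sum_\ell\ell s_\ell=0$.

The double-demeaned regressors in \eqref{eq:reg} depend on the unit only through $E_i$. The Frisch--Waugh--Lovell theorem therefore gives \eqref{eq:normal}. The same holds in a sample, with sample shares and sample means.

By linear algebra, a linear function of $\tau$ is identified from the plot if and only if it vanishes whenever $s(\tau)=0$. Equivalently, it equals $\sum_\ell v_\ell s_\ell(\tau)$ for some $v$.

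\begin{lem}\label{lem:marg}
Let the rollout have no gaps. Vectors $(c_t)_{t=m}^T$, $(\rho_e)_{e=m}^M$ and $(x_\ell)_{\ell=0}^{T-m}$ are the totals of an effect array if and only if
\begin{equation}
\sum_e\rho_e=\sum_\ell x_\ell=\sum_tc_t,\qquad \sum_\ell\ell x_\ell+\sum_ee\rho_e=\sum_ttc_t.\label{eq:compat}
\end{equation}
\end{lem}

\begin{proof}
The totals form a linear subspace. The relation $\sum_\ell\phi_\ell x_\ell=\sum_e\alpha_e\rho_e+\sum_t\lambda_tc_t$ holds on this subspace exactly when $\phi_{t-e}=\alpha_e+\lambda_t$ on every treated cell. Comparing cohorts $m$ and $m+1$ gives $\phi_\ell-\phi_{\ell-1}=\alpha_m-\alpha_{m+1}$ for $1\le\ell\le T-m$. So $\phi$ is affine, with some slope $\gamma$. Cohort $m$ then shows that $\lambda$ is affine with slope $\gamma$. Period $T$ shows that $\alpha$ is affine with slope $-\gamma$. The relations are therefore spanned by the three in \eqref{eq:compat}.
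\end{proof}

\begin{lem}\label{lem:tri}
For $f\in\mathbb R^m$ and $t\ge m$, let $G_t(f)=\sum_{k=1}^mf_kp_{t+k}$. Then $G_t(f)=0$ for $t\ge M$, and $G_t(f)$ does not depend on $f_k$ for $k>W$. With $r=\min\{m,W\}$, the values $G_{M-1}(f),\dots,G_{M-r}(f)$ determine $f_1,\dots,f_r$.
\end{lem}

\begin{proof}
The share $p_{t+k}$ is zero for $t+k>M$. So $G_{M-j}(f)$ involves only $f_1,\dots,f_j$, and for $j\le r$ its coefficient on $f_j$ is $p_M>0$.
\end{proof}

\section{Proofs}

\subsection*{Proof of Proposition \ref{prop:fold}}

Since $k\le m$, every treated cohort is observed at $e-k$. For any array $y$,
\begin{equation}
-s_{-k}(y)=\sum_ep_e\big(\bar y_{e\cdot}-\bar y+\bar y_{\cdot,e-k}-y_{e,e-k}\big).\label{eq:sk}
\end{equation}
The regression residual is orthogonal to the lead indicator, because the specification spans it. Hence $s_{-k}(y)=s_{-k}([\mu])$.

First evaluate \eqref{eq:sk} at $[\mu]$. For this array, $\sum_ep_e\bar y_{e\cdot}=\bar y=n^{-1}\sum_\ell P_\ell\mu_\ell$ and $\sum_ep_e\bar y_{\cdot,e-k}=\sum_j\pi_j\mu_{j-k}$. Thus
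\begin{equation}
-s_{-k}=\frac{p_\infty}n\sum_\ell P_\ell\mu_\ell+\sum_j\pi_j\mu_{j-k}-q\mu_{-k}.\label{eq:skmu}
\end{equation}
Since $\sum_\ell a^k_\ell=q^2+p_\infty q=q$, this is the left side of \eqref{eq:pairs}.

Next evaluate \eqref{eq:sk} at $y$, writing it as
\[
\sum_{e<\infty}\ \sum_{e'\le\infty}p_ep_{e'}\big(\bar y_{e\cdot}-\bar y_{e'\cdot}+y_{e',e-k}-y_{e,e-k}\big).
\]
Terms with $e'=e$ vanish. For finite $e<e'$, add the terms $(e,e')$ and $(e',e)$. The cohort means cancel, leaving $p_ep_{e'}\Delta_{e,e'}(e-k,e'-k)$. The term with $e'=\infty$ is $p_ep_\infty n^{-1}\sum_t\Delta_{e,\infty}(e-k,t)$. This proves (a).

Under the two assumptions, $\Delta_{e,e'}(e-k,e'-k)=\tau_{e,e'-k}$ and $\Delta_{e,\infty}(e-k,t)=\tau_{e,t}$. Setting $t=e'-k$ in the first sum gives \eqref{eq:theta}. The weights sum to one because
\[
\sum_e\sum_{t=e}^Tp_e\Big(p_{t+k}+\frac{p_\infty}n\Big)=\sum_{\ell\ge0}\Big(\pi_{\ell+k}+\frac{p_\infty P_\ell}n\Big)=A_k .\tag*{\qed}
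\]

\subsection*{Proof of Lemma \ref{lem:id}}

For vectors $c,\rho,x$ indexed as in Lemma \ref{lem:marg} and extended by zero, put $C=\sum_tc_t$ and
\[
\Psi_\ell=x_\ell-\frac1n\sum_{e:\,0\le e+\ell\le T}\rho_e-\sum_tp_{t-\ell}c_t+\frac{P_\ell C}n .
\]
This vanishes outside $-M\le\ell\le T-m$. Each cohort is observed at $n$ relative periods, whose mean is $T/2-e$. Summing over $\ell$ therefore gives
\begin{equation}
\sum_\ell\Psi_\ell=\sum_\ell x_\ell-\sum_e\rho_e.\label{eq:psi0}
\end{equation}
If $\sum_e\rho_e=C$, it also gives
\begin{equation}
\sum_\ell\ell\Psi_\ell=\Big(\sum_\ell\ell x_\ell+\sum_ee\rho_e-\sum_ttc_t\Big)+p_\infty\sum_t\Big(t-\frac T2\Big)c_t.\label{eq:psi1}
\end{equation}
For $1\le k\le m$, every cohort is observed at $-k$, so
\begin{equation}
\Psi_{-k}=\frac1n\Big(C-\sum_e\rho_e\Big)-\sum_t\Big(p_{t+k}+\frac{p_\infty}n\Big)c_t.\label{eq:psik}
\end{equation}

Now let $c,\rho,x$ be the totals of an effect array. They satisfy \eqref{eq:compat}, with or without gaps. We have $\ddot\tau_{e,t}=\tau_{e,t}-\rho_e/(np_e)-c_t+C/n$, and hence $s_\ell=\Psi_\ell$. Equations \eqref{eq:psi1} and \eqref{eq:psik} give \eqref{eq:system}. Subtracting $\Psi_{-e}$ from $\Psi_{-e-1}$ gives \eqref{eq:rho}.

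For $0\le\ell\le T$, each cohort is observed at exactly one of $\ell$ and $\ell-n$. Therefore
\[
\Psi_\ell+\Psi_{\ell-n}=x_\ell-\frac Cn-\sum_t(p_{t-\ell}+p_{t-\ell+n})c_t+\frac{qC}n=x_\ell-\sum_t\kappa_{t-\ell}c_t,
\]
which is \eqref{eq:x}.\qed

\subsection*{Proof of Proposition \ref{prop:set}}

Necessity is Lemma \ref{lem:id}. Conversely, let $c$ solve \eqref{eq:system}. Choose $\rho_M,\dots,\rho_m$ in turn so that $\Psi_{-k}=s_{-k}$ for $k=M,\dots,m$. This is possible because $\Psi_{-k}$ involves $\rho$ only through $\sum_{e\ge k}\rho_e$. Then choose $x_\ell$ so that $\Psi_\ell=s_\ell$ for $0\le\ell\le T-m$.

Comparing \eqref{eq:psik} with \eqref{eq:system} at $k=m$ shows that $\sum_e\rho_e=C$. The same comparison for $k<m$ then shows that $\Psi_{-k}=s_{-k}$. So $\Psi=s$.

Since $\sum_\ell s_\ell=0$, \eqref{eq:psi0} gives $\sum_\ell x_\ell=C$. The last equation of \eqref{eq:system} and \eqref{eq:psi1} give the remaining condition in \eqref{eq:compat}. By Lemma \ref{lem:marg}, some effect array has these totals. Its scores are $\Psi=s$.\qed

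\subsection*{Proof of Proposition \ref{prop:never}}

Rescale the last equation of \eqref{eq:system} by $1/p_\infty$. A linear combination of the rows of the system is then a function
\begin{equation}
U_t=f_0\Big(t-\frac T2\Big)+\frac{p_\infty F}n+G_t(f),\qquad F=\sum_{k=1}^mf_k,\quad m\le t\le T.\label{eq:U}
\end{equation}

\emph{Part (a).} The condition $2m>M$ means $m>W$. For $W<k\le m$ and $t\ge m$ we have $p_{t+k}=0$. The weights in \eqref{eq:theta} are then proportional to $p_e$, so $\theta_k=ATT$, and $C$ is identified. The last sum in \eqref{eq:rho} vanishes because $t+e\ge2m>M$, so each $\rho_e$ is identified. Given $C$, equation $k\le W$ of \eqref{eq:system} involves only $c_m,\dots,c_{M-k}$, with coefficient $p_M$ on the last. Taking $k=W,\dots,1$ in turn determines $c_m,\dots,c_{M-1}$.

Now let $m\le W$ and $T>M$, with no gaps. By Proposition \ref{prop:set}, $C$ is identified only if $U_t\equiv1$ for some $(f_0,f)$. Evaluating at $t=M$ and $t=M+1$ gives $f_0=0$ and $p_\infty F/n=1$. Then $G_t(f)\equiv0$, and Lemma \ref{lem:tri} gives $f=0$. This contradicts $F\ne0$.

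\emph{Part (b).} There are $T-m+1$ unknowns. We compute the rank by solving $U_t\equiv0$.

Suppose first that $T>M$. Evaluating at $M$ and $M+1$ gives $f_0=0$ and $F=0$. By Lemma \ref{lem:tri}, the solutions are exactly
\begin{equation}
f_0=0,\qquad f_k=0\ \text{ for }k\le\min\{m,W\},\qquad F=0.\label{eq:leftnull}
\end{equation}
They form a space of dimension $\max\{0,m-W-1\}$. The rank is thus $\min\{m+1,W+2\}$, and the solution set of \eqref{eq:system} has dimension $\max\{T-2m,\,T-M-1\}$.

Suppose next that $T=M$ and $m>W$. Part (a) determines $C$ and $c_m,\dots,c_{T-1}$ from \eqref{eq:system}, and hence also $c_T$. The dimension is zero.

Suppose finally that $T=M$ and $m\le W$. If $f_0=0$, evaluating at $T$ gives $F=0$, and then $f=0$ by Lemma \ref{lem:tri}. So a nonzero solution can be scaled to have $f_0=1$. It must then satisfy
\[
G_t(f)=T-t\quad(m\le t\le T),\qquad p_\infty F=-nT/2 .
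\]
By Lemma \ref{lem:tri}, the first condition has at most one solution $f$. With the relative sizes $p_e/q$ held fixed, that solution is proportional to $1/q$. The second condition then holds for at most one value of $p_\infty/q$. For all other values the rank is $m+1$, and the dimension is $T-2m$.

\emph{Part (c).} If $c$ is determined, so are $x$ and $\rho$, by Lemma \ref{lem:id}.

For the converse, suppose that there are no gaps and that the path is identified. Let $\mathcal N$ be the null space of \eqref{eq:system}. Let $\mathcal Z$ be the space of vectors $(c_m,\dots,c_T)$ with $\sum_t\kappa_{t-\ell}c_t=0$ for all $0\le\ell\le T$. By Proposition \ref{prop:set}, each $c\in\mathcal N$ comes from an effect array with $s=0$. That array has $x=0$, so \eqref{eq:x} gives $\mathcal N\subseteq\mathcal Z$. It suffices to show that $\mathcal Z=\{0\}$.

Identify $c$ with the polynomial $c(z)=\sum_tc_tz^t$. By the discrete Fourier transform, $c\in\mathcal Z$ if and only if $c(z)\hat\kappa(z)=0$ at every $n$th root of unity $z$, where $\hat\kappa(z)=\sum_{j=0}^T\kappa_jz^{-j}$. We have $\hat\kappa(1)=1$. At the other roots, $\hat\kappa(z)=z^{-M}\sum_ep_ez^{M-e}$, which has at most $W$ zeros.

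Let $Q$ be the monic real polynomial whose zeros are simple and are the $n$th roots of unity at which $\hat\kappa\ne0$. Then $Q(1)=0$, $Q'(1)\ne0$ and $\deg Q\ge n-W$. The space $\mathcal Z$ consists of the multiples of $z^mQ(z)$ of degree at most $T$.

Suppose that $\mathcal Z\neq\{0\}$. Then $\dim\mathcal Z=T-m-\deg Q+1\le M-2m$, and $z^mQ(z)\in\mathcal Z$. This element has $\sum_tc_t=0$ and $\sum_ttc_t=Q'(1)\ne0$, so it is not in $\mathcal N$. Hence $\dim\mathcal N<M-2m\le T-2m$. But $m+1$ equations in $T-m+1$ unknowns leave $\dim\mathcal N\ge T-2m$, a contradiction.\qed

\subsection*{Proof of Proposition \ref{prop:nonever}}

\emph{Part (a).} By \eqref{eq:dual}, there is a $v$ such that $w_{e,t}=p_e\ddot V_{e,t}$ on the treated cells, where $V=[v]$. For $t\ge M$ every cohort is treated, and $\sum_ep_e\ddot V_{e,t}=0$. So under either hypothesis, $\ddot V_{e,t}=0$ for all $e$ and all $t\ge M$.

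Comparing cohorts $e$ and $e+1$ in these periods shows that $v_\ell-v_{\ell-1}$ is constant on $M-e\le\ell\le T-e$. Since $T>M$, the intervals for consecutive $e\in\{m,\dots,M-1\}$ overlap. Together they cover $1\le\ell\le T-m$. So $v$ is affine on $\ell\ge0$.

Subtracting an affine vector does not change $\ddot V$. We may therefore assume that $v_\ell=0$ for $\ell\ge0$, and write $f_k=-v_{-k}$ for $1\le k\le M$. On the treated cells,
\[
\ddot V_{e,t}=\frac1n\sum_{k\le e}f_k+\sum_kf_kp_{t+k}+\bar V .
\]
At $t=M$ the left side and the second sum are zero. Hence $n^{-1}\sum_{k\le e}f_k+\bar V=0$ for each $m\le e\le M$. This gives $f_k=0$ for $k>m$, and the stated form of $w$.

\emph{Part (b).} Suppose that $v$ vanishes on the leads and that $\ddot V\ge0$ on the treated cells. By the proof of (a), $v$ is an affine vector plus a vector supported on $\{-m,\dots,-1\}$. Since $W\ge2$, the affine part vanishes at both $-M$ and $-M+1$, so it is zero. Hence $v=0$.

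Stiemke's (1915) lemma states that, for a real matrix $B$, either $B\tau=0$ has a strictly positive solution, or some linear combination of the rows of $B$ is non-negative and nonzero. Apply it to the map $\tau\mapsto(s_\ell(\tau))_{\ell\ge0}$. We have just excluded the second alternative. So some effect array $\tau^0$ is strictly positive on the treated cells and has $s_\ell(\tau^0)=0$ for all $\ell\ge0$.

By \eqref{eq:normal}, adding a multiple of $\tau^0$ changes no coefficient in a specification without leads. For any vector $\mu$ of lag coefficients, the arrays $[\mu]\pm K\tau^0$ with $K$ large have the required properties.\qed

\subsection*{Proof of Corollary \ref{cor:flat}}

If $L$ is identified, then $L=\sum_\ell v_\ell s_\ell$ on effect arrays, for a known $v$. The array $[\mu^+]$ is an effect array, and $s(\tau)=s([\mu^+])+s([\mu^-])$. Hence
\[
L(\tau)-L([\mu^+])=\sum_\ell v_\ell s_\ell([\mu^-]).
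\]
If $L$ is not identified, some effect array has $s(\tau)=0$ and $L(\tau)\ne0$. Its multiples give every value of $L$.\qed

\subsection*{Proof of Proposition \ref{prop:order}}

\emph{Step 1: an increasing function.} For a function $u$ on the integers $t\le T$, and a function $v$ on the integers $\ell\le T-m$, define
\[
(\mathcal Au)_\ell=\frac{\sum_{e\le T-\ell}p_eu_{e+\ell}}{\sum_{e\le T-\ell}p_e},\qquad(\mathcal Bv)_t=\sum_ep_ev_{t-e}.
\]
The operator $\mathcal B$ preserves non-decreasing functions. So does $\mathcal A$, which averages $u$ with weights proportional to $p_{t-\ell}\mathbf 1\{t\le T\}$. Indeed, log-concavity makes $p_{t-\ell-1}/p_{t-\ell}$ non-decreasing in $t$. The weights at $\ell+1$ thus dominate those at $\ell$ in likelihood ratio, and hence stochastically.

The operator $\mathcal B\mathcal A$ is positive, has total mass $q<1$, and moves the argument by at most $W$. Let $u^0_t=t$. Then $|((\mathcal B\mathcal A)^ju^0)_t|\le q^j(|t|+jW)$, so
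\[
u=\sum_{j\ge0}(\mathcal B\mathcal A)^ju^0
\]
converges. It is strictly increasing and satisfies $u-\mathcal B\mathcal Au=u^0$.

\emph{Step 2: a convex average of gaps.} Define
\[
L(\tau)=\sum_{\ell\ge0}\sum_{e\le T-\ell}p_e\tau_{e,e+\ell}\big(u_{e+\ell}-(\mathcal Au)_\ell\big)=\sum_tc_tu_t-\sum_\ell x_\ell(\mathcal Au)_\ell .
\]
For fixed $\ell$, let $\tilde\omega_{e,\ell}=\sum_{e'\le e}p_{e'}\big((\mathcal Au)_\ell-u_{e'+\ell}\big)$. Since $u$ is strictly increasing, this is positive for $m\le e<\min\{M,T-\ell\}$ and zero at $e=\min\{M,T-\ell\}$. Summation by parts gives
\[
-L(\tau)=\sum_{e=m}^{M-1}\sum_{\ell=0}^{T-e-1}\tilde\omega_{e,\ell}\big(CATT_{e,\ell}-CATT_{e+1,\ell}\big).
\]

\emph{Step 3: $L$ vanishes when the leads do.} Suppose that the leads are zero. Then $h=\tau-[\mu]$ is an effect array with $s(h)=0$, and $L(h)=L(\tau)$ by Step 2. Let $c$ and $x$ now denote the totals of $h$. By Proposition \ref{prop:never}(a) and \eqref{eq:system},
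\[
C=0,\qquad c_t=0\ \text{ for }t<M,\qquad \sum_ttc_t=0 .
\]
For $0\le\ell\le T-m$ and $t\ge M$, we have $p_{t-\ell+n}=0$. So \eqref{eq:x} reads $x_\ell=\sum_tp_{t-\ell}c_t$. This also holds for $\ell<0$, where both sides are zero. Therefore
\[
L(h)=\sum_tc_t(u-\mathcal B\mathcal Au)_t=\sum_ttc_t=0 .
\]

\emph{Step 4: conclusion.} The linear function $L$ vanishes on the kernel of the linear map from $\tau$ to the leads. It is therefore a linear combination of the leads. Dividing $-L$ by $\sum\tilde\omega_{e,\ell}$ gives the stated identity.

If the gaps all have the same weak sign and the leads are zero, then every gap is zero. Conversely, suppose that effects are homogeneous. Then $\tau=[\nu]$, with $\nu_\ell=0$ for $\ell<0$, so $\nu$ solves the normal equations. The solution with $\mu_{-1}=0$ is unique when $p_\infty>0$, because an additive array $[v]$ with a zero never-treated row requires $v$ to be constant. Hence $\mu=\nu$.\qed

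\subsection*{Proof of Proposition \ref{prop:test}}

By Proposition \ref{prop:set}, the plot is compatible with the assumptions exactly when \eqref{eq:system} is solvable. That is, each linear dependence among its rows must also hold among its right-hand sides.

If $p_\infty>0$ and $T>M$, the dependences are given by \eqref{eq:leftnull}. They require $s_{-k}$ to be the same for all $W<k\le m$. If $p_\infty=0$, the last equation reads $0=0$. By Lemma \ref{lem:tri}, the rows with $k\le W$ are independent and those with $k>W$ are zero. So the requirement is $s_{-k}=0$ for $W<k\le m$.

Finally, \eqref{eq:skmu} gives $s_{-k}=R_k-(p_\infty/n)\sum_\ell P_\ell\mu_\ell$, and the last term does not depend on $k$.\qed

\subsection*{Proof of Proposition \ref{prop:ci}}

Conditional on the adoption dates, the sample array $\hat y$ has mean $y$. Unbiasedness follows from the sample version of \eqref{eq:pairs}.

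Write $\hat\mu=\Gamma(\hat p)\hat y$, where the matrix $\Gamma$ is continuous in the shares. Then $\hat\theta_k-\theta_{k,N}=\hat\beta'\Gamma(\hat p)(\hat y-y)$. Let $\ddot X_{i,t}$ be the vector of double-demeaned regressors in the population, and let $J=\sum_tE[\ddot X_{i,t}\ddot X_{i,t}']$. The least-squares influence function is $\psi_i=J^{-1}\sum_t\ddot X_{i,t}\upsilon_{i,t}$. The clustered variance estimator, multiplied by $N$, converges to $\Sigma=\operatorname{Var}(\psi_i)$.

The vector $\Gamma(\hat p)(\hat y-y)$ has influence function
\[
J^{-1}\sum_t\ddot X_{i,t}(Y_{i,t}-y_{E_i,t})=\psi_i-E[\psi_i\mid E_i],
\]
whose variance is at most $\Sigma$ in the positive semi-definite order. So $\sqrt N(\hat\theta_k-\theta_{k,N})$ is asymptotically centered normal. Its variance is at most $\beta'\Sigma\beta\le(\sum_g|\beta_g|\Sigma_{gg}^{1/2})^2$, where $\beta$ is the probability limit of $\hat\beta$.\qed

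\subsection*{Proof of Proposition \ref{prop:even}}

Here $T\ge2$ and $p\le1/T$, so the recursion \eqref{eq:rec} has a unique solution. Also $x_\ell=p(T-\ell)\nu_\ell$, and $\kappa_j=p_\infty/n+p-p\,\mathbf 1\{j\equiv0\bmod n\}$. Combining \eqref{eq:x} with the equation $k=1$ of \eqref{eq:system} gives
\[
(T-\ell)\,\nu_\ell=\frac{s_\ell+s_{\ell-n}-s_{-1}}p+c_T-c_\ell .
\]
Write $c_t=p\sum_{j=0}^{t-1}\nu_j+\eta_t$, where $|\eta_t|\le ptH\le H$. Then $d_\ell=\nu_\ell-\nu^*_\ell$ satisfies
\[
(T-\ell)\,d_\ell=\eta_T-\eta_\ell+p\sum_{j=\ell}^{T-1}d_j .
\]
Let $D=\max_\ell(T-\ell)|d_\ell|$. Since $T^{-1}\sum_{j=1}^Tj^{-1}\le3/4$ for $T\ge2$, we obtain $D\le2H+3D/4$. Hence $D\le8H$.

If the leads are zero, $[\mu]$ is an effect array with the same scores as $\tau$ and with $H=0$. Applying the bound to it gives $\nu^*_\ell=\mu_\ell$.\qed

\end{document}
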